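# The number of partitions needed for sure screening in linear models

Claude

*Autonomous unpublished manuscript*

## Summary

Partition-based screening fits a small regression within each group of covariates and combines the results over several partitions. Its guarantees assume that some partition prevents signal cancellation, which is a condition on the unknown coefficients. We show that in linear models this can be arranged from the design alone. Every standardized design, of any dimension $p$, admits $\exp\{O(1/\varepsilon)\}$ partitions into groups of size $\exp\{O(1/\varepsilon)\}$ for which a weighted average of the groupwise coefficients has bias at most $\varepsilon\|\beta\|_1$ divided by a residual variance. Suppose that the smallest eigenvalue of the correlation matrix is bounded below and that there are $s$ nonzero coefficients of constant order. For dimension-free guarantees using partitions that do not depend on the sample, the number of partitions and the group size then both have exact order $\exp\{\Theta(s)\}$. For Gaussian designs, sample-dependent partitions can do exponentially better by exploiting spurious correlation: $O(s^4)$ partitions give exact selection from $O(s^2\log p)$ observations, provided that the noise variance is bounded and $\log p$ is at least a large multiple of $s^4$. At the population level, the dimension-free guarantee extends to generalized linear models with Gaussian covariates and a Lipschitz mean function, but it fails for logistic regression with binary covariates.

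**Keywords:** Data-driven partition; Determinantal sampling; Signal cancellation; Spurious correlation; Sure screening.

## 1. Introduction

Sure independence screening (Fan & Lv, 2008; Fan & Song, 2010) reduces an ultrahigh-dimensional regression to many small fits, all chosen before the response is examined. It can miss an important covariate whose effect is cancelled by correlated covariates, and its theory excludes this by assumption.

Kang et al. (2017) addressed cancellation by partitioning the covariates, fitting a regression in each group, and combining several partitions. Their Theorem 6 gives sure screening if one of finitely many partitions satisfies their Condition 1, which requires every active covariate to remain associated with the response given its group. They note that such conditions are hard to verify. Their work leaves open whether suitable partitions exist for a general design, whether they can be found without the response, and how many are needed.

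Related methods rest on partial faithfulness (Bühlmann et al., 2010), diagonal dominance (Wang et al., 2015), or conditions on the pattern of correlations (Cho & Fryzlewicz, 2012; Jin et al., 2014). Covariance-insured screening (He et al., 2019) requires the thresholded covariance matrix to split into small blocks. Noniterative random subspace screening (Tian & Feng, 2023) uses on the order of $(p/m)^d$ subsets of size $m$ when a signal is visible only in $d$ covariates jointly. Forward regression (Wang, 2009) and the lasso (Bickel et al., 2009) need no faithfulness condition, but use the response to decide which covariates enter together. Each covariate can also be given its own adjustment, as in Zhang & Zhang (2014) and Javanmard & Montanari (2014). The resulting groups overlap, however, and a single covariate may be needed in all of them.

A simple example shows this obstacle and a way around it. Let $X_0,Z_1,Z_2,\ldots$ be independent standard normal variables and put $X_j=(X_0+Z_j)/\sqrt2$. If $Y=X_j-\sqrt2X_0+e$, then $X_j$ is uncorrelated with $Y$. Since $j$ is unknown, every covariate seems to need the hub $X_0$ in its group, yet a partition can place $X_0$ in only one group. But the covariates that need the hub also carry information about it. In a group of $m$ of them, each residual has covariance only $1/(m\sqrt2)$ with $X_0$.

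We prove that hubs can be replaced in this way in every design, so that the number of partitions need not depend on $p$, and we determine the exact exponential order of the cost. We then show that, for Gaussian designs with eigenvalues bounded below and sufficiently large $p$, partitions built from the sampled design can avoid that cost. All proofs not given in the text are in the Appendix.

## 2. Partition-based screening statistics

Consider the model $Y=X\beta+e$, where $X$ is an $n\times p$ matrix and $p\ge2$. Let $x_j$ be the $j$th column of $n^{-1/2}X$, let $y=n^{-1/2}Y$, and let $P_S$ denote projection onto the span of $\{x_k:k\in S\}$. For a group $G$ containing $j$, the residual of covariate $j$ and its groupwise least squares coefficient are

$$r_j(G)=x_j-P_{G\setminus\{j\}}x_j,\qquad \hat\beta_j(G)=\langle r_j(G),y\rangle/\|r_j(G)\|^2 .$$

**Definition 1.** A $(K,m)$-*scheme* consists of $K$ partitions of $\{1,\ldots,p\}$ into groups of size at most $m$, together with a list $G_{j1},\ldots,G_{jq}$, for each $j$, of groups from these partitions that contain $j$. Write $\bar r_j=q^{-1}\sum_a r_j(G_{ja})$. The *leakage* and *residual variance* of covariate $j$ are

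$$\varepsilon_j=\max_{k\ne j}|\langle\bar r_j,x_k\rangle|,\qquad \tau_j=\langle\bar r_j,x_j\rangle=q^{-1}\sum_a\|r_j(G_{ja})\|^2 .$$

We combine the listed coefficients with inverse-variance weights,

$$\tilde\beta_j=\frac{\sum_a\|r_j(G_{ja})\|^2\hat\beta_j(G_{ja})}{\sum_a\|r_j(G_{ja})\|^2}=\frac{\langle\bar r_j,y\rangle}{\tau_j}.$$

Groups with zero residual receive no weight, and $j$ is not selected if $\tau_j=0$. The same definitions apply at the population level, with covariance as the inner product. We write $\bar\beta_j(G)$ for the population coefficient.

**Condition A.** The errors are independent $N(0,\sigma^2)$ variables, independent of $X$ and the scheme, and $\|\beta\|_1\le B$.

**Lemma 1.** *Under Condition A, put*

$$\gamma_j=B\varepsilon_j/\tau_j+2\sigma\{\log p/(n\tau_j)\}^{1/2},\qquad \widehat{\mathcal M}=\{j:|\tilde\beta_j|>\gamma_j\}.$$

*With probability at least $1-2/p$, the set $\widehat{\mathcal M}$ contains every $j$ with $|\beta_j|>2\gamma_j$ and no $j$ with $\beta_j=0$.*

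*Proof.* We have

$$\tau_j(\tilde\beta_j-\beta_j)=\sum_{k\ne j}\beta_k\langle\bar r_j,x_k\rangle+n^{-1/2}\langle\bar r_j,e\rangle. \tag{1}$$

Since $\|\bar r_j\|^2\le\tau_j$, a Gaussian tail bound gives $|\tilde\beta_j-\beta_j|\le\gamma_j$ for all $j$ with the stated probability. ∎

Both $\varepsilon_j$ and $\tau_j$ can be computed from $X$. The combined statistic of Kang et al. (2017), the largest absolute coefficient over all partitions, is at least $|\tilde\beta_j|$. It therefore inherits our sure screening conclusions, although not the absence of false positives.

## 3. Sure screening properties

Forward selection gives each covariate of norm at most one a group of size at most $1+\varepsilon^{-2}$ with leakage at most $\varepsilon$. Accommodating these groups may require $p$ partitions. Our first theorem removes the dependence on $p$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$, every $p$, and all vectors $x_1,\ldots,x_p$ of norm at most one, there is a $(K,m)$-scheme with*

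$$K,\ m\le\exp(C/\varepsilon),\qquad \max_j\varepsilon_j\le\varepsilon .$$

*A randomized algorithm finds it from the Gram matrix in an expected number of arithmetic operations polynomial in $p$ and $\exp(1/\varepsilon)$.*

No sparsity, block structure or eigenvalue bound is assumed. The closest result known to us is the pinning lemma (Montanari, 2008; Barak et al., 2011; Raghavendra & Tan, 2012), by which conditioning on a few random variables makes most pairs nearly uncorrelated. Theorem 1 controls every pair, in an averaged signed sense, and uses each conditioning variable a bounded number of times.

Let $\mathcal B_s$ be the set of vectors with at most $s$ nonzero entries, each of absolute value in $[1,2]$.

**Corollary 1.**

*(i) Let $\|x_j\|\le1$ for all $j$, take the scheme of Theorem 1, and let $v_j$ be the minimum of $\|r_j(G)\|^2$ over groups of size at most $m$. Under Condition A, with probability at least $1-2/p$, the set $\widehat{\mathcal M}$ has no false positives and contains every $j$ with*

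$$|\beta_j|>2\varepsilon B/v_j+4\sigma\{\log p/(nv_j)\}^{1/2}.$$

*(ii) Let the covariates have a correlation matrix $\Sigma$ with $\lambda_{\min}(\Sigma)\ge\lambda>0$. There is a scheme depending only on $\Sigma$, $\lambda$ and $s$, with $K,m\le\exp(8Cs/\lambda)$, such that for every $\beta\in\mathcal B_s$ and every $j$, the weighted average of the $\bar\beta_j(G_{ja})$ is within $1/4$ of $\beta_j$.*

Part (i) follows from Lemma 1 because $\tau_j\ge v_j$. Part (ii) follows from (1) with $\varepsilon=\lambda/(8s)$, because $\tau_j\ge\lambda$. In part (i), some dependence on $v_j$ is unavoidable, since a covariate that is a linear combination of a few others need not have an identifiable coefficient.

The exponential bounds cannot be improved, even for sure screening alone.

**Theorem 2.** *For all integers $s\ge61$ and $K,m\ge1$, there are correlation matrices $\Sigma$ of arbitrarily large dimension, with $\lambda_{\min}(\Sigma)\ge1/3$, that have the following property. For any $K$ partitions into groups of size at most $m$, there are $\beta\in\mathcal B_s$ and $j$ with $\beta_j\ne0$ such that*

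$$|\bar\beta_j(G)|\le390\,\min(K,m^{1/2})\,3^{-\lfloor(s-1)/60\rfloor}$$

*for every group $G$ of these partitions that contains $j$.*

Thus a dimension-free guarantee that keeps the active coefficients bounded away from zero needs both $K$ and $m$ to be at least $\exp(cs)$ for large $s$. Together with Corollary 1(ii), this shows that $\exp\{\Theta(s)\}$ is the exact order of each, and that $1/\varepsilon$ is the correct exponent in Theorem 1. The partitions in Theorem 2 may use complete knowledge of $\Sigma$.

## 4. Extensions

### 4.1. Data-driven partitions

Theorem 5 of Kang et al. (2017) treats a data-driven partition as a consistent estimator of a fixed one. The limit of any such estimator is subject to Theorem 2. Partitions that adapt to the sampled design need not be.

**Condition B.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a correlation matrix with $\lambda_{\min}(\Sigma)\ge\lambda>0$.

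In the next two theorems, $C$ depends only on $\lambda$.

**Theorem 3.** *Assume Condition B. Suppose that $0<\varepsilon\le\lambda^{1/2}/40$, $\log p\ge C\varepsilon^{-4}$ and $\varepsilon^{-2}\log p\le n\le p^{1/2}$. With probability at least $1-C/p$, there is a scheme with $q=1$ and*

$$K\le\frac{Cn}{\varepsilon^2\log p},\qquad m\le\frac{Cn}{\varepsilon^4\log p},\qquad \max_j\varepsilon_j\le14\varepsilon,\qquad\min_j\tau_j\ge\lambda/4 .$$

*If $\Sigma$ is known, it can be constructed from $X$ in polynomial time. Otherwise it can be found from $X$ by exhaustive search.*

Fix $\lambda$ and $\sigma$, let $\beta\in\mathcal B_s$, and take $\varepsilon=c/s$ with $c$ small and $n=\lceil\varepsilon^{-2}\log p\rceil$. If $\log p\ge C\varepsilon^{-4}$, Lemma 1 gives exact selection with $K=O(s^4)$ and $m=O(s^6)$. For the same $K$ and $m$, Theorem 2 provides designs on which all fixed partitions leave some active coefficient exponentially small in $s$.

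The gain comes from spurious correlation, which is usually a source of error in ultrahigh dimensions (Fan et al., 2012). Here, covariates that happen to be correlated with a hub in the sample are used in its place.

With more partitions, neither knowledge of $\Sigma$ nor a lower bound on $\log p$ in terms of $s$ is needed.

**Theorem 4.** *Assume Condition B, with $n\ge C\log p$ and $p\ge Cn$. Given $X$ and $\lambda$, a randomized algorithm returns, with probability at least $1-C/p$, a scheme with*

$$K\le Cn^2,\qquad m\le n+1,\qquad\max_j\varepsilon_j\le14(\log p/n)^{1/2},\qquad\min_j\tau_j\ge\lambda/16 .$$

*It consists of polynomially many second-order cone programs, linear programs and determinantal samples, each of polynomial size.*

Under Condition A, this scheme selects exactly the active covariates once the nonzero coefficients exceed a constant multiple of $(B+\sigma)(\log p/n)^{1/2}$. For bounded $B$ and $\sigma$, this covers signals of order $n^{-\kappa}$ whenever $\log p=o(n^{1-2\kappa})$. No faithfulness condition or bound on $\lambda_{\max}(\Sigma)$ is required.

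### 4.2. Generalized linear models

Now let $X$ denote a single covariate vector and suppose that $E(Y\mid X)=b'(\beta_0+X^{\rm T}\beta)$, with $0<b''\le L_0$. Let $\theta_j(G)$ be the coefficient of $X_j$ in a solution of the population score equations for group $G$ with an intercept. We assume that a solution exists.

**Proposition 1.** *Suppose that $X\sim N(0,\Sigma)$ with $\Sigma$ as in Condition B. The scheme of Theorem 1 for $\Sigma$ satisfies, for all $\beta$ and $j$,*

$$\max_a|\theta_j(G_{ja})|\ge L_0^{-1}E\{b''(\beta_0+X^{\rm T}\beta)\}\,(|\beta_j|-\varepsilon\|\beta\|_1/\lambda).$$

This is the kind of population bound that Kang et al. (2017) derive from their Condition 1. It does not extend to arbitrary covariate distributions.

**Proposition 2.** *For each $h\ge3$ there are $p=h+\binom h3$ uncorrelated symmetric $\pm1$ covariates with the following property. Take any $K$ partitions into groups of size at most $m$, with $Kmh<\binom h3$. Then there is a logistic model with four nonzero coefficients, all in $[1/4,1]$, in which one active covariate has population coefficient zero in every partition.*

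Logistic screening with fixed partitions can therefore require $K$ of order at least $p^{2/3}/m$, even though no correlations are present.

## 5. Discussion

These results describe what groupwise fits chosen without the response can achieve. They do not improve on the sample size of the lasso. The constants in the proofs are large, and we have not studied the constructions numerically.

Three questions remain. First, the dimension in Theorem 2 is very large relative to $K$, so fixed partitions with $K$ and $m$ polynomial in $s$ and $\log p$ are not excluded. Second, we do not know whether the bounds of Theorem 3 can be attained in polynomial time when $\Sigma$ is unknown. Third, our results for generalized linear models concern population coefficients only, and the covariate distributions for which Proposition 1 holds remain to be characterized.

## Appendix

### A.1. Ridge residuals as averages of least squares residuals

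The identity in the next lemma is known (Dereziński et al., 2020; Mutný et al., 2020). The distribution is determinantal and can be sampled in polynomial time (Hough et al., 2006).

**Lemma 2.** *Let $w_k\ge0$ and $M=\sum_kw_kx_kx_k^{\rm T}$. Draw a set $S$ with probability proportional to $\det(\Gamma_S)\prod_{k\in S}w_k$, where $\Gamma_S$ is the Gram matrix of $\{x_k:k\in S\}$. Then $E(I-P_S)=(I+M)^{-1}$ and $\mathrm{pr}(k\in S)\le w_k\|x_k\|^2$.*

*Proof.* By the Cauchy–Binet formula, the normalizing constant is $\det(I+M)$. Adjoining a vector $u$ with weight one multiplies this constant by $1+u^{\rm T}(I+M)^{-1}u$. Adjoining $u$ to $S$ multiplies $\det\Gamma_S$ by $\|(I-P_S)u\|^2$. Comparing the two expansions gives $E\|(I-P_S)u\|^2=u^{\rm T}(I+M)^{-1}u$ for all $u$. The second claim follows from $\det\Gamma_{S\cup\{k\}}\le\|x_k\|^2\det\Gamma_S$. ∎

### A.2. Proof of Theorem 1

Put $T=\lceil18/\varepsilon\rceil$ and $L=2^{T+2}T^6$. For a nonnegative $p\times p$ matrix $W$, define

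$$M_j=\sum_{k\ne j}W_{jk}x_kx_k^{\rm T},\qquad r_j^t=(I+2^tM_j)^{-1}x_j,\qquad u_j(W)=T^{-1}\sum_{t=0}^{T-1}r_j^t .$$

Thus $u_j(W)$ averages residuals along a ridge path, and all these residuals have norm at most one. Let $h=(k,\pm)$ index the signed vectors $x_h=\pm x_k$.

**Lemma 3.** *Let $B_{jh}$ be positive weights, summing to one, on the pairs $(j,h)$ with $h=(k,\pm)$ and $k\ne j$. There is an explicit nonnegative matrix $W$, with $W_{jj}\ge1$ and all row and column sums at most $8T^3L$, such that*

$$\sum_{j,h}B_{jh}\langle u_j(W),x_h\rangle\le15/T .$$

*Proof.* Set $B_{jh}=0$ for the remaining pairs. Round $\sum_hB_{jh}$ up to a power of two, $\mu_j$, and put $b_{jh}=B_{jh}/\mu_j$. Then $\sum_hb_{jh}\le1$ and $\sum_j\mu_j\le2$. Call a maximal set $J$ of indices with equal $\mu_j$ a *class*. Put $\nu_{Jh}=\sum_{j\in J}b_{jh}$, and call $(J,h)$ *heavy* if $\nu_{Jh}\ge L$.

For each $h$, visit the pairs $(J,h)$ that are not heavy in decreasing order of $\mu$. *Accept* them as long as the sum of the previously accepted $\nu_{Jh}$ is below $TL$, and *reject* the rest. If the first rejected class has weight $\mu$, then the rejected pairs carry $B$-mass at most $2L\mu$, while the accepted pairs carry at least $2TL\mu$. Hence rejected pairs contribute at most $1/T$ in total to the sum in the lemma.

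For $i$ and $j$ in a class $J$, and any $k$, define

$$V_{jk}=T^2\sum_{h=(k,\pm):\ (J,h)\text{ accepted}}b_{jh},\qquad Q_{ij}=\sum_{h:\ (J,h)\text{ heavy}}b_{ih}b_{jh}/\nu_{Jh},$$

with $Q_{ij}=0$ across classes. The matrix $Q$ is symmetric and nonnegative, with row sums at most one and entries at most $1/L$. The matrix $V$ has row sums at most $T^2$ and column sums at most $2T^2(T+1)L$. Set

$$W=\sum_{l\ge0}(Q/2)^l(I+V).$$

Its row sums are at most $4T^2$ and its column sums are at most $8T^3L$. Entrywise, $W\ge I+V$ and $QW\le2W$.

Put $D_j^t=2^t\sum_{k\ne j}W_{jk}\langle r_j^t,x_k\rangle^2$. For $z\ge0$,

$$\frac z{(1+z)^2}\le2\left(\frac1{1+z}-\frac1{1+2z}\right).$$

Applying this to the eigenvalues of $2^tM_j$ and telescoping gives $\sum_tD_j^t\le2$. Also $D_j^t\le1$. By the Cauchy–Schwarz inequality and $W\ge V$,

$$\sum_{h\text{ accepted}}b_{jh}|\langle r_j^t,x_h\rangle|\le(D_j^t)^{1/2}/T\le1/T .$$

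Accepted pairs therefore contribute at most $2/T$.

For the heavy pairs, fix a class $J$ and let $d_t=|J|^{-1}\sum_{j\in J}(D_j^t+2^{-t})$, so that $\sum_td_t\le4$. The definition of $r_i^t$ gives $r_i^t=\sum_k\alpha_{ik}x_k$, where $\alpha_{ii}=1$ and $\alpha_{ik}=-2^tW_{ik}\langle r_i^t,x_k\rangle$ for $k\ne i$. Omitting terms with $W_{ik}=0$,

$$\sum_k\alpha_{ik}^2/(2^tW_{ik})\le D_i^t+2^{-t}.$$

For $t\le t'$, the Cauchy–Schwarz inequality over triples $(i,j,k)$ yields

$$\Big|\sum_{i,j\in J}Q_{ji}\langle r_i^t,r_j^{t'}\rangle\Big|^2\le|J|\,d_t\sum_{j\in J}\sum_k2^t(QW)_{jk}\langle x_k,r_j^{t'}\rangle^2 .$$

Since $QW\le2W$, the terms with $k\ne j$ in the last double sum total at most $2^{1+t-t'}|J|d_{t'}$. Those with $k=j$ total at most

$$2^T\sum_{i,j\in J}Q_{ji}W_{ij}\le2^T\,4T^2|J|/L=|J|/T^4 .$$

Write $u_j=u_j(W)$. Summing over $t$ and $t'$, and using the symmetry of $Q$,

$$\frac{T^2}{|J|}\sum_{i,j\in J}Q_{ij}\langle u_i,u_j\rangle\le\sum_{t,t'}2^{(1-|t-t'|)/2}(d_td_{t'})^{1/2}+2\le4\sqrt2\,(3+2\sqrt2)+2<36 .$$

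One more application of the Cauchy–Schwarz inequality gives

$$\sum_{h\text{ heavy}}\Big\|\sum_{j\in J}b_{jh}u_j\Big\|\le\Big(\sum_h\nu_{Jh}\Big)^{1/2}\Big(\sum_{i,j\in J}Q_{ij}\langle u_i,u_j\rangle\Big)^{1/2}\le6|J|/T .$$

After multiplying by the class weights and summing, heavy pairs contribute at most $12/T$. The three contributions total at most $15/T$. ∎

*Step 1: all pairs at once.* For $N$ experts with payoffs in $[-1,1]$, the exponential weights algorithm has average regret at most $(2\log N/R)^{1/2}$ over $R$ rounds (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Use the pairs $(j,h)$ as experts. Respond to each weight vector with the matrix $W$ of Lemma 3, and give $(j,h)$ the payoff $\langle u_j(W),x_h\rangle$. After $R=\lceil2T^2\log(2p^2)\rceil$ rounds, the averages $\bar u_j$ of the vectors $u_j(W)$ satisfy

$$|\langle\bar u_j,x_k\rangle|\le16/T\qquad(k\ne j).$$

*Step 2: random groups.* Choose a round and a value of $t$ uniformly at random. Draw $S$ as in Lemma 2, with weights $2^tW_{jk}$ for $k\ne j$, and set $G_j=S\cup\{j\}$. Then $E\{r_j(G_j)\}=\bar u_j$. With $m_0=2^{T+3}T^3L$, Lemmas 2 and 3 give

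$$E|G_j|\le m_0,\qquad\sum_j\mathrm{pr}(k\in G_j)\le m_0 .$$

Put $q=T^2$ and $m=4qm_0$. Call a list of $q$ independent copies of $G_j$ *good* if its union has at most $m$ elements and its mean residual is within $2/T$ of $\bar u_j$. Markov's inequality, applied twice, shows that a list is good with probability at least $1/2$. A good list has leakage at most $18/T\le\varepsilon$.

For each $j$, draw $\lceil\log p\rceil$ good lists by rejection sampling and give them equal weights summing to one. The *load* of $k$ is the total weight of the lists whose union contains $k$. Its expectation is at most $2qm_0=m/2$. By Chernoff's inequality, all loads are at most $m$ with probability at least $1/2$. Repeat until this occurs.

*Step 3: rounding.* We use the argument of Beck & Fiala (1981). Suppose that $f>0$ weights lie strictly between zero and one. At most $f/2$ indices $j$ own such weights. Call $k$ *crowded* if it lies in more than $2m$ of the corresponding unions. Fewer than $f/2$ indices are crowded.

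There are thus fewer than $f$ linear constraints that preserve each owner's total weight and each crowded load. Move the fractional weights subject to these constraints until one reaches zero or one, and repeat. Once an index ceases to be crowded, its load increases by at most $2m$ in total. We end with one good list for each $j$ and all loads at most $3m$.

*Step 4: partitions.* Each chosen group meets at most $3qm^2$ chosen groups, itself included. Greedy colouring divides the groups into $K=3qm^2$ families of disjoint sets. Complete each family to a partition with singletons. Since $m=2^{2T+7}T^{11}$, both $K$ and $m$ are at most $\exp(C/\varepsilon)$. Every step has the claimed complexity. ∎

### A.3. Proof of Theorem 2

We construct hubs and a much larger set of covariates that depend on them. For each of the latter there will be a response in which it is active, but which is almost uncorrelated with every covariate other than the hubs. Put $N=\lfloor(s-1)/60\rfloor$.

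*Step 1: an extrapolation rule.* Let $t_0,\ldots,t_N$ be the Chebyshev extremal points of the interval $[1/(32N^2),\,1/(32N^2)+1/8]$, which lies in $(0,1/6)$. Let $a_i$ be the Lagrange weights for which $\sum_ia_if(t_i)=f(0)$ for all polynomials $f$ of degree at most $N$. Then $\sum_ia_i=1$. The weights alternate in sign, so, with $T_N$ the Chebyshev polynomial,

$$A:=\sum_i|a_i|=T_N\{1+1/(2N^2)\}\le\cosh1<2 .$$

Define $f_d(t)=(t/3)\{(t-1)/2\}^d$ for $d\ge0$. It vanishes at zero and has modulus at most $(3/4)^d/6$ on the complex circle $|t|=1/2$. By Cauchy's estimate, its Taylor remainder beyond degree $N$ is at most $3^{-N}(3/4)^d/12$ on $[0,1/6]$. Hence

$$\Big|\sum_ia_if_d(t_i)\Big|\le3^{-N}(3/4)^d. \tag{2}$$

Choose an integer $R\ge6$ such that

$$(6/t_i)(1-t_i)^{R/3-2}\le3^{-N}/m\qquad(i=0,\ldots,N). \tag{3}$$

*Step 2: a graph.* There are 3-uniform hypergraphs with arbitrarily large girth and chromatic number (Erdős & Hajnal, 1966). Passing to a connected subhypergraph of large minimum degree, we obtain a connected bipartite graph with parts $V$ and $E$ such that every $e\in E$ has degree three, $|E|\ge40NKm|V|$, and the girth exceeds $m^2R$. The graph can be taken arbitrarily large.

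We pass to its homology cover modulo three. Covers of this kind were used to embed graphs of large girth in Hilbert space by Arzhantseva et al. (2012). For labellings $y$ of the edges by $\mathbb Z_3$, define the linear boundary map by $\partial1_{ev}=1_v-1_e$. Fix a node $u_0$. The nodes of the cover are the pairs $(u,y)$ with $\partial y=1_u-1_{u_0}$, and $(e,y)$ is joined to $(v,y+1_{ev})$ for each neighbour $v$ of $e$.

Every node has the same number of lifts, by connectedness. The parts $\mathcal V$ and $\mathcal E$ of the cover therefore satisfy $|\mathcal E|\ge40NKm|\mathcal V|$. The cover also has girth greater than $m^2R$.

For $t\in(0,1)$, draw an edge labelling $\vartheta$ independently at each $e\in E$. With probability $t$ the three labels at $e$ are independent and uniform. Otherwise they are a uniformly random permutation of $0,1,2$. Put

$$\chi(y)=\exp(2\pi\mathrm i\langle\vartheta,y\rangle/3),\qquad S_e=\sum_{v\sim e}\chi(1_{ev}).$$

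Regard complex random variables as vectors with inner product $\mathrm{Re}\,E(U\bar U')$. For $h=(v,y)\in\mathcal V$ and $j=(e,y)\in\mathcal E$, define

$$\phi_h^t=\chi(y),\qquad\psi_j^t=(3t)^{-1/2}\sum_{h\sim j}\phi_h^t=(3t)^{-1/2}\chi(y)S_e .$$

A permutation gives $S_e=0$, so $E|S_e|^2=3t$ and both vectors have norm one. For $j=(e,y)$ and $l=(e',y')$, the expectation $E\{\chi(y-y')S_e\bar S_{e'}\}$ factors over the nodes of $E$.

Suppose first that $j$ and $l$ are at distance $2d+2\le R$. Then $y-y'$ is the signed indicator of a simple path from $e'$ to $e$. Each endpoint gives a factor $t$, and each of the $d$ intermediate nodes of $E$ gives $(t-1)/2$. Thus

$$\langle\psi_j^t,\psi_l^t\rangle=f_d(t). \tag{4}$$

Suppose instead that their distance exceeds $R$. If the support of $y-y'$ is a forest, its leaves must lie in $\{e,e'\}$. It is then a single path, which lifts to a path joining $l$ to $j$ and so has more than $R$ edges. Otherwise the support contains a cycle, and again has more than $R$ edges. In either case it meets at least $R/3-2$ nodes of $E$ besides $e$ and $e'$. Each gives a factor of modulus at most $1-t$, so

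$$|\langle\psi_j^t,\psi_l^t\rangle|\le(3/t)(1-t)^{R/3-2}. \tag{5}$$

*Step 3: the design.* Use mutually orthogonal spaces for the different $t_i$, and put

$$\psi_j^{\pm}=\sum_{i:\ \pm a_i>0}|a_i|^{1/2}\psi_j^{t_i},\qquad\Phi_h=\sum_{i:\ a_i>0}\{a_i/(3t_i)\}^{1/2}\phi_h^{t_i}.$$

Then $\psi_j^+=\sum_{h\sim j}\Phi_h$ and $\|\Phi_h\|\le5N$. With new orthonormal vectors $z_j$ and $z_{hc}$, define

$$x_j=\frac{z_j-\psi_j^++\psi_j^-}{(1+A)^{1/2}}\quad(j\in\mathcal E),\qquad x_{hc}=\frac{\Phi_h}{10N}+\zeta z_{hc}\quad(h\in\mathcal V,\ 1\le c\le20N),$$

where $\zeta$ makes $\|x_{hc}\|=1$, so that $\zeta^2\ge3/4$. Call the $x_{hc}$ hubs. The Gram matrix $\Sigma$ of all these unit vectors has $\lambda_{\min}(\Sigma)\ge1/3$.

For $j\in\mathcal E$, consider the regression function

$$\eta_j=(1+A)^{1/2}x_j+\sum_{h\sim j}\sum_cx_{hc}=z_j+\psi_j^++\psi_j^-+\zeta\sum_{h\sim j}\sum_cz_{hc}.$$

Its coefficient vector belongs to $\mathcal B_s$. For $l\in\mathcal E$,

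$$H_{lj}:=\langle x_l,\eta_j\rangle=(1+A)^{-1/2}\Big\{1_{l=j}-\sum_ia_i\langle\psi_l^{t_i},\psi_j^{t_i}\rangle\Big\}.$$

The diagonal of $H$ is zero. By (2) and (4), the entries at distance $2d+2\le R$ have a common value $c_d$ with $|c_d|\le3^{-N}(3/4)^d$. By (3) and (5), all other entries have modulus at most $3^{-N}/m$.

*Step 4: groups without hubs.* Let $G\subset\mathcal E$ and $|G|\le m$, and let $\Sigma_G$ and $H_G$ be the corresponding principal submatrices. For the response $\eta_j$, the coefficient of $x_j$ is $\bar\beta_j(G)=(\Sigma_G^{-1}H_G)_{jj}$. Therefore

$$|\bar\beta_j(G)|\le3m^{1/2}3^{-N},\qquad\sum_{j\in G}|\bar\beta_j(G)|\le3\|H_G\|_*, \tag{6}$$

where $\|\cdot\|_*$ is the nuclear norm.

The shortest paths of length at most $R$ between members of $G$ have at most $m^2R$ edges in total, so they form a forest. We use a standard decomposition on trees (Bożejko & Picardello, 1993). Attach an infinite ray to each tree, and let $\pi_a(j)$ be the $a$th ancestor of $j$ in the direction of that ray. Then

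$$\sum_{a=0}^{\ell}1\{\pi_a(j)=\pi_{\ell-a}(l)\}$$

is the indicator that the distance from $j$ to $l$ is at most $\ell$ and has the same parity as $\ell$.

As a matrix on $G$, each summand is a product $UU'^{\rm T}$ of matrices with unit rows, so its nuclear norm is at most $|G|$. Subtracting the sum for $\ell-2$ shows that the indicator of distance exactly $\ell$ has nuclear norm at most $2\ell|G|$. The entries at distance greater than $R$ contribute at most $3^{-N}|G|$, by summing column norms. Hence

$$\|H_G\|_*\le3^{-N}|G|\Big\{1+\sum_{d\ge0}4(d+1)(3/4)^d\Big\}=65\cdot3^{-N}|G|. \tag{7}$$

Now fix $K$ partitions. At most $20N|\mathcal V|Km\le|\mathcal E|/2$ members of $\mathcal E$ ever share a group with a hub. Sum $|\bar\beta_j(G)|$ over the other members and over the $K$ partitions. By (6) and (7), the total is at most $195K3^{-N}|\mathcal E|$. For one of these members, the sum over partitions is therefore at most $390K3^{-N}$. It also satisfies the first bound in (6), which completes the proof. ∎

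### A.4. Proof of Theorem 3

Under Condition B we can write $x_j=\omega_j+\lambda^{1/2}g_j$, where the $g_j$ are independent $N(0,I/n)$ vectors, independent of $\omega=(\omega_1,\ldots,\omega_p)$. In this and the next proof, high probability means probability at least $1-C/p$. With high probability, all $x_j$ and $\omega_j$ have norm at most two.

We use two standard facts about $g\sim N(0,I/n)$ (Ledoux & Talagrand, 1991, Ch. 3). By Anderson's inequality, shifting $g$ cannot decrease the probability that a seminorm of it exceeds a given level. By Sudakov's inequality and the equivalence of the mean and median of a Gaussian seminorm, $\max_j|\langle g,y_j\rangle|$ has median at least $c\varepsilon(\log N/n)^{1/2}$ for any $N\ge2$ vectors $y_j$ that are $\varepsilon$-separated.

Set

$$a=c_0\varepsilon(\lambda\log p/n)^{1/2},\qquad h=\lceil16/a^2\rceil,\qquad L=\lceil\varepsilon^{-2}\rceil+1,$$

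where $c_0\le1/2$ is a small absolute constant. The bound on $\log p$ ensures that $L(h+1)\le n/2$. Divide the covariates into at most $33h$ blocks of size at most $p/(16h)$. We build one partition for each block $J$.

Initially every $j\in J$ is *pending*, with $y_j=\omega_j$. Apply the first available rule below until nothing is pending.

1. If a pending $j$ has $\|y_j\|\le\varepsilon$, retire it alone.
2. If $L$ pending vectors lie within $\varepsilon$ of some pending vector, retire their indices together.
3. Otherwise examine a new covariate $i\notin J$. If $|\langle x_i,y_j\rangle|\ge a$ for some pending $j$, assign $i$ to one such $j$ and replace $y_j$ by its projection orthogonal to $x_i$.

Each retired set, together with its assigned covariates, forms a group. Unused covariates form singletons. An assignment decreases $\|y_j\|^2$ by at least $a^2/4$, so each $j$ receives at most $h$ covariates, and groups have size at most $L(h+1)$.

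We show that the process ends. Condition on $\omega$ and the past. When rule 3 is applied with at least $p^{1/4}$ pending indices, their vectors contain an $\varepsilon$-separated set of size at least $p^{1/4}/L\ge p^{1/8}$. By the two facts above, an assignment then occurs with probability at least $1/2$. There can be at most $p/16$ assignments in all. Chernoff's inequality shows that fewer than $p^{1/4}$ indices remain pending after $\lfloor p/3\rfloor$ examinations, except with probability $e^{-cp}$.

As long as any index is pending, an assignment occurs with probability at least

$$\mathrm{pr}\{|N(0,1)|\ge c_0(\log p)^{1/2}\}\ge p^{-1/4}.$$

At most $hp^{1/4}\le p^{3/4}/8$ further assignments are possible. Another $\lfloor p/3\rfloor$ examinations therefore finish the process, except with probability $\exp(-cp^{3/4})$.

Let $G$ be the group of $j\in J$. The span of $G\setminus\{j\}$ contains $\omega_j-y_j$. It also contains $y_i+\lambda^{1/2}g_i$ for every other index $i$ retired with $j$. The groups were chosen independently of $\{g_i:i\in J\}$. With high probability, the average of these $L-1$ vectors $g_i$ therefore has norm at most $2\varepsilon$. Since $\|y_i-y_j\|\le2\varepsilon$, the projection $\Pi=I-P_{G\setminus\{j\}}$ satisfies $\|\Pi\omega_j\|\le4\varepsilon$. This also holds if $j$ retired alone.

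Finally, $\Pi$ has rank at least $n/2$, and $g_j$ is independent of $\Pi$ and of all $x_k$ with $k\ne j$. Gaussian tail bounds give, with high probability,

$$\|\Pi g_j\|\ge0.6,\qquad|\langle\Pi g_j,x_k\rangle|\le6\varepsilon\quad(k\ne j),$$

simultaneously for all $j$. As $r_j(G)=\Pi\omega_j+\lambda^{1/2}\Pi g_j$, we obtain $\varepsilon_j\le14\varepsilon$ and $\tau_j\ge(0.6\lambda^{1/2}-4\varepsilon)^2\ge\lambda/4$.

If $\Sigma$ is known, the vectors $\omega_j$ and $g_j$ can be simulated from their Gaussian conditional law given $X$, and the construction takes polynomial time. In any case, the conclusion can be checked from $X$. ∎

### A.5. Proof of Theorem 4

Use the decomposition in § A.4 and put $\rho=(\log p/n)^{1/2}$.

*Step 1: target residuals.* For each $j$, find a vector $w$ satisfying

$$\|w\|\le1,\qquad\langle w,x_j\rangle\ge\lambda^{1/2}/2,\qquad\max_{k\ne j}|\langle w,x_k\rangle|\le8\rho,\qquad\sum_{k\ne j}\langle w,x_k\rangle^2\le8p/n. \tag{8}$$

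This is a variant of the program of Javanmard & Montanari (2014). To see that it is feasible, let $\Pi$ project onto the eigenvectors for the $\lceil n/2\rceil$ smallest eigenvalues of $\sum_{k\ne j}x_kx_k^{\rm T}$. The trace is at most $4p$, so these eigenvalues are at most $8p/n$.

The vector $w=\Pi g_j/\|\Pi g_j\|$ is uniform on the unit sphere of the range of $\Pi$, given $\omega_j$ and the other covariates. With high probability, its inner products with all these vectors are at most $8\rho$ in modulus, and $\|\Pi g_j\|\ge0.6$. Thus it satisfies (8).

Take any solution $w$ of (8), and set $u_j=\lambda^{1/2}w/4$ and $z=x_j-u_j$. We have $\|w\|\ge\lambda^{1/2}/4$, $\langle z,w\rangle\ge\lambda^{1/2}/4$ and $\|z\|\le9/4$. Consequently, every $v$ with $\langle z,v\rangle<0$ makes an angle of at least $\theta_0=\arcsin(\lambda^{1/2}/9)$ with $w$.

*Step 2: realizing them as ridge residuals.* We claim that there is $\delta>0$, depending only on $\lambda$, such that with high probability the following holds for all $j$ and all such $w$ and $v$: more than $\delta p$ indices $k$ satisfy

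$$\langle x_k,w\rangle\langle x_k,v\rangle<0. \tag{9}$$

With high probability, $\sum_kg_kg_k^{\rm T}$ has operator norm at most $9p/n$. Then (8) implies $\sum_{k\ne j}\langle w,\omega_k\rangle^2\le34p/n$. It follows that at least $p/3$ indices satisfy $|\langle w/\|w\|,\omega_k\rangle|\le33(\lambda n)^{-1/2}$.

Now fix $\omega$ and any nonrandom $w$ with this last property, and let $v$ make an angle $\theta\ge\theta_0$ with $w$. For such an index $k$, take coordinates $(\xi_1,\xi_2)$ of $(n/\lambda)^{1/2}x_k$ in a plane containing $w$ and $v$, with the first axis along $w$. They are independent normal variables of unit variance, and $|E\xi_1|\le33/\lambda$. Inequality (9) reads $\xi_1(\xi_1\cos\theta+\xi_2\sin\theta)<0$. It holds whenever

$$|\xi_2|>\cot\theta_0,\qquad|\xi_1|\le1,\qquad\xi_1\xi_2<0 .$$

This event has probability bounded below in terms of $\lambda$. The expected number of indices satisfying (9) is therefore at least $2\delta p$, for a suitable $\delta$.

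The sets in (9) are unions of two intersections of halfspaces, so they form a class of Vapnik–Chervonenkis dimension $O(n)$. Given $\omega$, the $x_k$ are independent. Symmetrization and the bounded differences inequality show that, with high probability, all the counts are within $O\{(np)^{1/2}\}$ of their conditional expectations (Vershynin, 2018, § 8.3). Since $p\ge Cn$, the claim follows.

Let $\mathcal A$ be any index set that omits $j$ and omits at most $\delta p$ indices in all. By the claim and Farkas' lemma, $z$ belongs to the cone generated by $\{\langle x_k,u_j\rangle x_k:k\in\mathcal A\}$. A linear program thus gives nonnegative weights on $\mathcal A$ whose matrix $M$ satisfies $Mu_j=z$, that is,

$$u_j=(I+M)^{-1}x_j .$$

By Lemma 2, we can draw $S\subset\mathcal A$ with $|S|\le n$ and $E\{r_j(S\cup\{j\})\}=u_j$.

*Step 3: partitions.* Divide the covariates into $O(n)$ blocks of size at most $\delta p/(n+1)$. For each block, reserve its members and process them in turn, taking $\mathcal A$ to be the covariates that are neither reserved nor already used. This gives disjoint groups, which we complete to a partition with singletons.

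Repeat the construction $q=n$ times, independently given $X$. There are $O(n^2)$ partitions in all. Each residual has mean $u_j$ and norm at most two. By Hoeffding's inequality, with high probability $|\langle\bar r_j-u_j,x_k\rangle|\le12\rho$ for all $j$ and $k$. Together with (8), this gives $\varepsilon_j\le14\rho$ and $\tau_j\ge\lambda/8-12\rho\ge\lambda/16$. ∎

### A.6. Proofs of the propositions

*Proof of Proposition 1.* Let $(\alpha,\theta)$ solve the score equations for $G$, so that $E\{X_Gb'(\alpha+X_G^{\rm T}\theta)\}=E(X_GY)$. Stein's identity gives

$$E\{b''(\alpha+X_G^{\rm T}\theta)\}\,\Sigma_G\theta=E\{b''(\beta_0+X^{\rm T}\beta)\}\,\mathrm{cov}(X_G,X^{\rm T}\beta).$$

Hence $|\theta_j(G)|\ge L_0^{-1}E\{b''(\beta_0+X^{\rm T}\beta)\}|\bar\beta_j(G)|$, where $\bar\beta_j(G)$ is the linear coefficient for the response $X^{\rm T}\beta$. By (1), a weighted average of the $\bar\beta_j(G_{ja})$ is within $\varepsilon\|\beta\|_1/\lambda$ of $\beta_j$. ∎

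*Proof of Proposition 2.* Take independent random signs $Z_1,\ldots,Z_h$ and all products $Z_A=\prod_{i\in A}Z_i$ with $|A|=3$. These covariates are uncorrelated. Since $Kmh<\binom h3$, some $Z_A$ never shares a group with any $Z_i$. Let $Y\in\{0,1\}$ have log odds $\sum_{i\in A}Z_i+\theta Z_A$. Then $E(Y)=1/2$, and

$$8E(Z_AY)=\tanh\{(3+\theta)/2\}+3\tanh\{(\theta-1)/2\}.$$

The right-hand side is negative at $\theta=1/4$ and positive at $\theta=1$. Choose a root between these values.

For $A'\ne A$, we have $E(Z_{A'}Y)=0$, because $A'$ contains an index outside $A$. In every group containing $Z_A$, the zero vector therefore solves the population score equations. It is the unique solution by strict concavity of the expected loglikelihood. ∎
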